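# Symbol Message Passing Is Asymptotically Optimal for High-Rate Nonbinary LDPC Codes with Limited Data Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the messages of a decoder for $q$-ary low-density parity-check codes must be to improve on symbol message passing (SMP) at high rates. We consider the $q$-ary symmetric channel with error probability $q^{-\alpha}$, where $\alpha>0$ is a fixed noninteger with fractional part $\theta$, and $q\to\infty$. The Shannon limit is $1+\alpha$ parity checks per channel error. We show that SMP, whose messages have $\log_2q$ bits, achieves $\lceil1+\alpha\rceil$ checks per error. No extrinsic memoryless decoder with messages of $q^\beta$ bits, $\beta<\theta$, achieves fewer, whatever its node rules. The exponent is sharp: with $O(q^\theta\log q)$ bits, strictly fewer checks suffice. The results hold in the density evolution setting, for unpunctured codes with random edge labels, a random coset, and average variable node degree $q^{o(1)}$.

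## I. Introduction

Decoders with short messages are as old as low-density parity-check (LDPC) codes. Gallager's algorithms A and B [1] exchange single bits between variable nodes (VNs) and check nodes (CNs). Algorithm E [2] adds an erasure symbol, and binary message passing [3] combines one-bit messages with soft channel information. At high rates, iterative hard-decision decoding of spatially coupled codes with BCH components approaches the Shannon redundancy [4].

Message size matters more over $\mathbb F_q$, where belief propagation (BP) passes vectors with $q$ entries [5]. Truncated vectors were studied in [6], and short lists in [7], [8]. For the $q$-ary symmetric channel ($q$-SC) with large $q$, verification decoding was introduced in [9]. Its high-rate scaling was derived in [10], and its thresholds under spatial coupling were computed in [11]. Lists of unbounded size achieve capacity as $q\to\infty$ [12], [13], and threshold saturation for nonbinary BP is treated in [14]. At the opposite extreme, Lázaro, Graell i Amat, Liva and Matuz proposed symbol message passing (SMP) [15], which reduces the decoder data flow to one field element per message. It was applied to coupled ensembles in [16]. These works analyze particular algorithms. They leave open whether a better decoder exists with a comparable data flow.

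This paper answers that question at high rates. For error probability $q^{-\alpha}$, with $\alpha$ noninteger and $q\to\infty$, the best number of checks per error under SMP is the Shannon value rounded up to an integer. No extrinsic memoryless decoder avoids the rounding until its messages have about $q^\theta$ bits, where $\theta$ is the fractional part of $\alpha$. At that size a list decoder does better. The converse holds on the computation tree of every unpunctured Tanner graph of average VN degree $q^{o(1)}$, with random labels and a random coset. It assumes nothing about what the messages represent.

The closest result in spirit that we know is [17], which shows that bounded messages cannot reach the reconstruction threshold for broadcasting on trees. Our converse rests on a different effect. A CN has about $q^\theta$ neighbors that suspect an error, and a shorter message cannot convey which values they propose. This resembles the index problem of one-way communication [18]. We combine it with an area argument in the tradition of [19]. The achievability proofs adapt spatial coupling [20], its analysis by potential functions [21], and the use of a high-rate outer code to remove residual errors [22].

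## II. Preliminaries

Consider a Tanner graph with $n$ VNs and $m$ CNs, and design rate $R=1-m/n$. All VNs are transmitted. Let $\bar d\ge1$ be an upper bound on the average VN degree. As in [15], the edge labels $h_e$ are independent and uniform on $\mathbb F_q\setminus0$.

Since we allow decoders without any symmetry, we average over cosets [23]. The symbols $X_{\mathtt v}$ are independent and uniform on $\mathbb F_q$, and each CN $\mathtt c$ is given

$$z_{\mathtt c}=\sum_{e=(\mathtt v,\mathtt c)}h_eX_{\mathtt v}.$$

For decoders that commute with translations, such as SMP, the error probability equals that of the linear code with the all-zero codeword.

The output $Y$ of the $q$-SC equals the input $X$ with probability $1-\epsilon$, and each other symbol with probability $\epsilon/(q-1)$. Its capacity, in symbols per channel use, satisfies

$$1-C=\epsilon\log_q\frac{q-1}{\epsilon}-(1-\epsilon)\log_q(1-\epsilon).$$

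For $0<\epsilon<1$ define

$$k=1+\lceil\log_q(1/\epsilon)\rceil\ge2,\qquad Q=\frac1{\epsilon q^{k-2}}\in(1,q].\tag{1}$$

If $\epsilon=q^{-\alpha}$ with $\alpha$ noninteger, then $k=\lceil1+\alpha\rceil$, $Q=q^\theta$ and $1-C=(1+\alpha+o(1))\epsilon$.

The symbol error rate (SER) after a given number of iterations is evaluated on the computation tree of each VN, with independent variables at distinct tree nodes and edges, and is averaged over the VNs. This is the true SER when the girth is large enough. For the usual ensembles, its average tends to the density evolution (DE) value as $n\to\infty$ [2]. A lower bound for all graphs therefore applies to DE for irregular, protograph and spatially coupled ensembles.

## III. Decoding with Limited Data Flow

A *$B$-bit decoder*, $B\ge1$, consists of the following steps.

i. **Initialization.** At iteration $0$, each VN sends a function of its channel output on each edge.

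ii. **CN-to-VN step.** At iteration $\ell\ge1$, each CN $\mathtt c$ sends on each edge one of at most $2^B$ messages. The message is a function of $z_{\mathtt c}$ and of the iteration $\ell-1$ messages on its other edges.

iii. **VN-to-CN step.** Each VN sends on each edge a function of its channel output and of the iteration $\ell$ messages on its other edges.

iv. **Final decision.** Each VN estimates its symbol from its channel output and all messages it received in the last iteration.

All functions are arbitrary. They may be randomized, and may depend on the graph, the edge, the iteration, and the labels of the node's own edges. The VN-to-CN messages may have any size.

In SMP [15], all messages are symbols. A CN sends the symbol that satisfies its equation. A VN sends the winner of a weighted vote, with ties broken uniformly. An input with error probability $\xi$ has weight $\log((q-1)(1-\xi)/\xi)$, where $\xi$ is obtained from DE for the given iteration and kind of edge. The inputs are independent $q$-SC observations of the code symbol, so this vote is the maximum a posteriori (MAP) rule.

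**Theorem 1.** *Fix a noninteger $\alpha>0$, and let $k=\lceil1+\alpha\rceil$ and $\theta=\alpha-\lfloor\alpha\rfloor$. Let $\epsilon=q^{-\alpha}$ and let $q\to\infty$ through prime powers. In the setting of Section II the following hold.*

*(a) For every $\Delta>0$ and all large $q$, there is an ensemble with $1-R\le(k+\Delta)\epsilon$ whose SER under SMP tends to zero in DE. Its VN degree does not depend on $q$.*

*(b) Fix $\Delta>0$ and $\beta<\theta$. If $1-R\le(k-\Delta)\epsilon$, $\bar d=q^{o(1)}$ and $B\le q^\beta$, then every $B$-bit decoder has SER at least $(\Delta/k-o(1))\epsilon$ after any number of iterations.*

*(c) There is $\Delta_0=\Delta_0(\alpha)>0$ such that, for all large $q$, some ensemble with $1-R\le(k-\Delta_0)\epsilon$ has SER tending to zero in DE under a $B$-bit decoder with $B=O(q^\theta\log q)$. Its VN degree does not depend on $q$, and its VN-to-CN messages have $O(\log q)$ bits.*

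Part (b) follows from a bound for finite $q$, by letting first $q\to\infty$ and then $\gamma\to0$.

**Theorem 2.** *Let $k$ and $Q$ be as in (1), and let $0<\gamma<1$. If*

$$2^{14}\,(B+2\log_2q)\,(4\bar d/\gamma^4)^{k+3}\le Q,\tag{2}$$

*then, in the setting of Section II, every $B$-bit decoder satisfies*

$$\mathrm{SER}\ge(1-3\gamma)\epsilon-\Big(\frac1k+2\gamma\Big)(1-R)$$

*after any number of iterations.*

*Remark 1.* In [15], complexity is measured by the data flow $2nB\bar d$. For fixed $\gamma$ and large $q$, condition (2) holds whenever $B\bar d\le q^{\beta}$ with fixed $\beta<\theta/(k+3)$. So, whatever the degrees, improving on the constant $k$ requires a data flow of $q^{\Omega(1)}$ bits per symbol and iteration. SMP uses $O(\log q)$.

## IV. Converse Analysis

In this section we prove Theorem 2. Set

$$T=\frac{4\bar d}{\gamma^4},\qquad W=\frac{Q}{72\,T^{k-1}},\qquad H=B+2\log_2q,\qquad\eta=4\sqrt{H/W}.$$

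From (1) and (2),

$$1\le H\le W\le q,\qquad\eta\le\frac1{3T^2},\qquad\epsilon\le\frac1Q\le\min(\gamma,1/2).\tag{3}$$

We append to each CN-to-VN message the label of its edge, so that it takes at most $q2^B$ values. The *view* $O$ of a VN towards an edge $e$ consists of its channel output $Y$ and the messages arriving on its other edges. The message sent on $e$ is a function of $O$, $h_e$ and independent randomness. The label $h_e$ is independent of $(X,O)$.

We track the errors that a VN cannot tell apart from correct reception. Call $(X,O)$ *$a$-ambiguous* if there is an event $A\subseteq\{X\ne Y\}$ with $\Pr\{A\}=a$ and

$$\Pr\{A,\,O=o\}\le\frac1W\Pr\{X=Y,\,O=o\}\qquad\text{for all }o.\tag{4}$$

The event $A$ may depend on the subtree that produces the view and on auxiliary randomness.

Two facts follow directly. First, by thinning $A$, an $a$-ambiguous pair is $a'$-ambiguous for all $0\le a'\le a$. Second, every estimate of $X$ from $O$ errs with probability at least $a$. Indeed, given $o$, the estimate $Y$ errs on $A$, and every other estimate errs on $\{X=Y\}$.

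### A. Check Nodes

The first lemma shows that one ambiguous error makes the output of a CN almost useless.

**Lemma 1.** *Let a CN send the message $M$ to a VN with symbol $X$. Suppose that the pairs $(X_i,O_i)$ of its other neighbors are $a_i$-ambiguous, with events $A_i$, and that $s=\sum_ia_i>0$. Let*

$$\mathcal C=\bigcup_iA_i,\qquad r(M,x)=q\Pr\{\mathcal C,\,X=x\mid M\}.$$

*Then $\mathcal C$ is independent of $X$ and fails with probability $\prod_i(1-a_i)$. Moreover, there is a function $\rho>0$ such that*

$$\mathbb E\frac1{\rho(M)}\le1+\frac1s,\qquad\mathbb E\,|r(M,U)-\rho(M)|\le\eta,\tag{5}$$

*where $U$ is uniform on $\mathbb F_q$ and independent of $M$.*

*Proof.* The subtrees of the other neighbors are independent of each other and of $X$, which gives the claims on $\mathcal C$.

Let $N$ be the number of events $A_i$ that occur, and let $N_i=N-\mathbb I(A_i)$. Define

$$\rho(M)=\mathbb E\Big[\frac s{1+N}\,\Big|\,M\Big].$$

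Jensen's inequality gives $\mathbb E[1/\rho(M)]\le\mathbb E[1+N]/s=1+1/s$. We also have

$$\mathbb I(\mathcal C)=\sum_i\frac{\mathbb I(A_i)}{1+N_i},\qquad\mathbb E\frac s{1+N}\le\sum_ia_i\,\mathbb E\frac1{1+N_i}=\Pr\{\mathcal C\}\le1.\tag{6}$$

Let $h$ be the label of the outgoing edge, and let $h_i$ be the other labels. Put

$$E_i=h_i(Y_i-X_i)/h,\qquad\sigma=\Big(z_{\mathtt c}-\sum_ih_iY_i\Big)\Big/h,$$

so that $X=\sigma+\sum_iE_i$. Since $X$ is uniform, $\sigma$ is independent of the labels and the subtrees. Condition on $\sigma$, on $h$, and on the randomness used by the CN and its other neighbors. Then $M$ is a function of the pairs $(O_i,h_i)$. Given $A_i$, the variable $E_i$ is uniform on $\mathbb F_q\setminus0$, because $h_i$ is.

We now replace each ambiguous error by a correct reception with the same view. Let

$$g_i(o)=\frac{\Pr\{A_i,\,O_i=o\}}{\Pr\{X_i=Y_i,\,O_i=o\}},\qquad G_i=g_i(O_i)\,\mathbb I(X_i=Y_i),$$

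with $0/0=0$. By (4), $0\le G_i\le1/W$. Using fresh randomness, draw $F_i$ from the conditional law of $E_i$ given $A_i$ and $(O_i,h_i)$, with $F_i=0$ if $g_i(O_i)=0$. For every function $\Phi$,

$$\mathbb E[\mathbb I(A_i)\,\Phi(O_i,h_i,E_i)]=\mathbb E[G_i\,\Phi(O_i,h_i,F_i)].\tag{7}$$

Let $\varphi(\mu,x)\in[-1,1]$ be a function of a message value $\mu$ and a symbol $x$, and let $\bar\varphi(\mu)$ be its average over $x$. Apply (7) to each term of the first identity in (6), with the other subtrees and labels held fixed. When $G_i>0$, we have $E_i=0$ and $N_i=N$. Hence

$$\mathbb E[\mathbb I(\mathcal C)\varphi(M,X)]=\mathbb E\frac{Z(M,X)}{1+N},\qquad Z(\mu,x)=\sum_iG_i\,\varphi(\mu,x+F_i).\tag{8}$$

For fixed $(\mu,x)$, the terms of $Z(\mu,x)$ are independent and at most $1/W$ in absolute value. Their second moments sum to at most $s/W$. By (7) and the uniformity of $E_i$ given $A_i$,

$$\mathbb EZ(\mu,x)\le s\,(\bar\varphi(\mu)+2/q).$$

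Take $\lambda=\sqrt{WH}\le W$, and define

$$\Xi=\max_{\mu,x}\Big(Z(\mu,x)-s\big(\bar\varphi(\mu)+2/q+\lambda/W\big)\Big)^+.$$

Since $\exp(t)\le1+t+t^2$ for $|t|\le1$,

$$\mathbb E\exp(\lambda Z(\mu,x))\le\exp\big(\lambda\,\mathbb EZ(\mu,x)+\lambda^2s/W\big).$$

There are at most $q^22^B$ pairs $(\mu,x)$. Thus $\mathbb E\exp(\lambda\Xi)\le1+q^22^B\le\exp(H)$, and so $\mathbb E\,\Xi\le H/\lambda$.

Insert this in (8), use (6), and remove the conditioning. We obtain

$$\mathbb E[\mathbb I(\mathcal C)\varphi(M,X)]-\mathbb E[\rho(M)\bar\varphi(M)]\le\frac2q+\frac\lambda W+\frac H\lambda\le\eta.$$

The left side equals $\mathbb E[(r(M,U)-\rho(M))\varphi(M,U)]$. Choosing $\varphi=\operatorname{sign}(r-\rho)$ proves (5). ∎

### B. Variable Nodes

The second lemma shows that fewer than $k$ useful messages leave an error ambiguous.

**Lemma 2.** *Let $O=(Y,M_1,\dots,M_d)$, with $0\le d\le\bar d/\gamma$, where the messages arrive on distinct edges and each is as in Lemma 1 with $s\ge\gamma$. Let $K$ be the number of their events $\mathcal C_e$ that fail. Then $(X,O)$ is $a$-ambiguous for some*

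$$a\ge\epsilon\,\big(\Pr\{K\le k-1\}-\gamma^2\big).$$

*Proof.* Write $\rho_e=\rho_e(M_e)$ and $r_e(x)=r_e(M_e,x)$. Let $A$ be the event that $X\ne Y$, $K\le k-1$, and the following three conditions hold:

$$\sum_e\frac1{\rho_e}\le T,\qquad\sum_e|r_e(Y)-\rho_e|\le\frac1{2T},\qquad r_e(X)\le\Big(1+\frac1T\Big)\rho_e\ \text{ whenever }\mathcal C_e\text{ occurs}.$$

The event $\{X\ne Y\}$ is independent of $X$, the messages and the events $\mathcal C_e$. Given this event, we bound the probability that each condition fails.

- By (5) and Markov's inequality, the first fails with probability at most $2d/(\gamma T)\le\gamma^2/2$.
- The conditional law of $Y$ given the messages is at most twice the uniform law. So the second fails with probability at most $4Td\eta$.
- If $r>(1+1/T)\rho$, then $r\le2T(r-\rho)$. So the third fails with probability at most $\sum_e\mathbb E\big[r_e(U)\,\mathbb I\big(r_e(U)>(1+1/T)\rho_e\big)\big]\le2Td\eta$.

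By (3), $6Td\eta\le2d/T\le\gamma^2/2$. This gives the bound on $\Pr\{A\}$.

To verify (4), fix a view $o=(y,\mu_1,\dots,\mu_d)$ that satisfies the first two conditions. For other views there is nothing to prove. Put $\nu=q^{-1}\prod_e\Pr\{M_e=\mu_e\}$. The two conditions imply $\sum_e|r_e(y)-\rho_e|/\rho_e\le1/2$. Conditional independence given $X$ yields

$$\Pr\{X=Y,\,O=o\}\ge\nu(1-\epsilon)\prod_er_e(y)\ge\frac\nu4\prod_e\rho_e.\tag{9}$$

Summing over the set $I$ of edges for which $\mathcal C_e$ fails, and using the third condition,

$$\Pr\{A,\,O=o\}\le\frac{\nu\epsilon}{q-1}\sum_{|I|\le k-1}\ \sum_x\ \prod_{e\in I}q\Pr\{X=x\mid M_e=\mu_e\}\prod_{e\notin I}\Big(1+\frac1T\Big)\rho_e.$$

The sum over $x$ of the first product is at most $q^{\max(|I|,1)}\le q^{k-1}$. Also $(1+1/T)^d\le3$, and

$$\sum_{|I|\le k-1}\prod_{e\in I}\frac1{\rho_e}\le\sum_{j=0}^{k-1}\frac{T^j}{j!}\le3T^{k-1}.$$

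Since $\epsilon q^{k-1}/(q-1)\le2/Q$, we get

$$\Pr\{A,\,O=o\}\le\frac{18\,T^{k-1}}Q\,\nu\prod_e\rho_e.$$

Comparison with (9) proves (4). ∎

### C. Counting the Checks

We define deterministic numbers $y_e^{(\ell)}$ and $a_e^{(\ell)}$ on the edges of the Tanner graph, together with a shrinking set of *active* VNs. Initially all VNs are active and $y_e^{(0)}=0$.

At stage $\ell$, let $K_{\mathtt v}$ be a sum of independent Bernoulli variables with means $y_e^{(\ell)}$, one for each edge of $\mathtt v$. Let $K_e$ be this sum with edge $e$ omitted. Put

$$a_e=\begin{cases}(1-\gamma)\epsilon\Pr\{K_e\le k-1\}&\text{if the VN of }e\text{ is active},\\0&\text{otherwise.}\end{cases}$$

Apply the following rules, updating the $a_e$, until none of them changes the active set.

1. Deactivate a VN of degree greater than $\bar d/\gamma$.
2. Deactivate a VN with $\Pr\{K_{\mathtt v}\le k-1\}<\gamma$.
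3. If the $a_e$ on the edges of a CN sum to less than $2\gamma$, deactivate all its neighbors.

Call the resulting values $a_e^{(\ell)}$, and set

$$y_e^{(\ell+1)}=\prod_{e'\ne e}\big(1-a_{e'}^{(\ell)}\big),\tag{10}$$

where $e'$ runs over the other edges of the CN of $e$. By induction, $y_e^{(\ell)}$ is nondecreasing and $a_e^{(\ell)}$ is nonincreasing in $\ell$.

*The view towards $e$ at iteration $\ell$ is $a_e^{(\ell)}$-ambiguous.* This is trivial for inactive VNs. For $\ell=0$ it follows from Lemma 2 with $d=0$. Now let $\mathtt v$ be active at stage $\ell\ge1$. By rule 3 and monotonicity, at each CN adjacent to $\mathtt v$ the values $a^{(\ell-1)}$ on the other edges sum to at least $2\gamma-\epsilon\ge\gamma$. By induction, Lemma 1 applies to each incoming message, and its event $\mathcal C$ fails with the probability $y^{(\ell)}$ given by (10). These events are independent. Rule 2 gives $\Pr\{K_e\le k-1\}\ge\gamma$, so Lemma 2 and thinning prove the claim.

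The same argument applies to the view that contains all incoming messages. Thus a VN that is active at the last stage $\ell_{\max}$ errs with probability at least $(1-\gamma)\epsilon\Pr\{K_{\mathtt v}\le k-1\}$.

Give each active VN the potential

$$V_{\mathtt v}=(1-\gamma)\epsilon\,\mathbb E(k-K_{\mathtt v})^+.$$

For each of its edges $e$,

$$\frac{\partial V_{\mathtt v}}{\partial y_e}=-a_e,\qquad V_{\mathtt v}\le k(1-\gamma)\epsilon\Pr\{K_{\mathtt v}\le k-1\}\le ka_e.\tag{11}$$

The total potential starts at $k(1-\gamma)\epsilon n$. By (11), it ends at no more than $kn\cdot\mathrm{SER}$.

Rule 1 affects at most $\gamma n$ VNs, so it removes at most $k\gamma\epsilon n$. By (11), rule 2 also removes at most $k\gamma\epsilon n$. Rule 3 acts at most once per CN, and removes at most $2k\gamma m$ in total.

It remains to bound the decrease caused by the updates (10). Since $a_e$ is nonincreasing in every $y_{e'}$, by (11) the decrease is at most

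$$\sum_{\ell=0}^{\ell_{\max}-1}\sum_ea_e^{(\ell)}\big(y_e^{(\ell+1)}-y_e^{(\ell)}\big).$$

Restrict this sum to the edges of one CN, and sum by parts with $a_e^{(\ell_{\max})}$ replaced by $0$. The result is

$$\sum_{\ell=1}^{\ell_{\max}}\sum_e\big(a_e^{(\ell-1)}-a_e^{(\ell)}\big)\prod_{e'\ne e}\big(1-a_{e'}^{(\ell-1)}\big)\le\sum_{\ell=1}^{\ell_{\max}}\Big[\prod_e\big(1-a_e^{(\ell)}\big)-\prod_e\big(1-a_e^{(\ell-1)}\big)\Big]\le1.$$

Therefore $kn\cdot\mathrm{SER}\ge k(1-3\gamma)\epsilon n-(1+2k\gamma)m$, which proves Theorem 2. ∎

## V. Density Evolution Analysis

In this section we prove parts (a) and (c) of Theorem 1. Both decoders commute with affine maps of $\mathbb F_q$. We may therefore assume that the all-zero codeword is sent, and all nonzero values are equally likely to occur in a message. Asymptotic notation refers to $q\to\infty$ with the other parameters fixed. Note that $q^{1-k}=o(\epsilon)$ and $q^{2-k}=\epsilon Q$.

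### A. Ensemble and Voting Rule

Fix $\kappa\ge3/2$ and a large even integer $d$, and put

$$\zeta=d/\kappa,\qquad D=\lfloor\zeta/\epsilon\rfloor,\qquad w=d^2,\qquad L=d^3,\qquad\bar a=2\ln(8d)/\zeta.$$

The *inner* checks form a randomly coupled $(d,D)$ ensemble with $L$ positions and coupling width $w$ [20]. In its computation tree, each edge of a VN at position $i$ leads to an independent uniform CN position in $\{i,\dots,i+w-1\}$. Each edge of a CN at position $j$ leads to an independent uniform VN position in $\{j-w+1,\dots,j\}$. Edges to VN positions outside $\{1,\dots,L\}$ are absent.

The *outer* checks form an independent regular $(2k,D')$ ensemble on all VNs, with $D'=\lfloor1/(4\bar a\epsilon)\rfloor$. The VN degree is $d+2k$, and

$$1-R\le\frac dD\Big(1+\frac wL\Big)+\frac{2k}{D'}=\Big(\kappa+\frac\kappa d+8k\bar a+o(1)\Big)\epsilon.\tag{12}$$

The terms $\kappa/d$ and $8k\bar a$ vanish as $d$ grows.

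We now describe a list decoder for the inner edges. Each message consists of a main symbol and a list of alternatives. Initially the main symbol is $Y$ and the list is empty. Fix an integer $J>\theta/(1-\theta)$ and a parameter $p\in\{0,1/2\}$.

i. **CN-to-VN step.** The main symbol is computed from the incoming main symbols as in SMP. The list contains the values obtained by replacing exactly one incoming main symbol by one of its alternatives, as in the single-deviation configurations of [6]. If the inputs have more than $\Lambda$ alternatives in total, the list is left empty.

ii. **VN-to-CN step.** An incoming message *votes* for its main symbol, and *mentions* its main symbol and its alternatives. A value is accepted if it has at least $k$ votes. With probability $p$, the VN also accepts values that have at least $k-1$ votes and at least $k-1+J$ mentions. The *voting estimate* is a uniformly chosen accepted value, or $Y$ if there is none. It is sent as the main symbol. The alternatives are the other values with at least $k-1$ votes.

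Part (c) uses $p=1/2$ and a bound $\Lambda=O(Q)$ chosen below. The CN-to-VN messages then have $O(q^\theta\log q)$ bits, and the VN-to-CN messages contain at most $d$ symbols.

For part (a) we run SMP and set $p=0$. The voting estimate then uses no lists, and serves as a comparison for the MAP rule.

### B. Limiting Recursion

Let $a_i=b_i=0$ for $i\notin\{1,\dots,L\}$, and start from $a_i=b_i=1$ otherwise. Define

$$s_j=\frac\zeta w\sum_{i=j-w+1}^{j}a_i,\qquad t_j=\frac\zeta w\sum_{i=j-w+1}^{j}(a_i-b_i),$$

$$y_i=\frac1w\sum_{j=i}^{i+w-1}\exp(-s_j),\qquad u_i=\frac1w\sum_{j=i}^{i+w-1}t_j\exp(-s_j).$$

Let $N_i$ and $N_i'$ count two disjoint outcomes, of probabilities $y_i$ and $u_i$, in $d-1$ independent trials. For $1\le i\le L$, one iteration is

$$a_i\leftarrow\Pr\{N_i\le k-1\}-p\Pr\{N_i=k-1,\,N_i'\ge J\},\qquad b_i\leftarrow\Pr\{N_i\le k-2\}.\tag{13}$$

This map is monotone on the domain $0\le b_i\le a_i\le1$. Indeed, $\exp(-s_j)$ and $(1+t_j)\exp(-s_j)$ are nonincreasing in each $a_i$ and $b_i$. The right sides of (13) are nonincreasing functions of the pair $(y_i,\,y_i+u_i)$, because acceptance is monotone in votes and mentions.

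**Lemma 3.** *Fix $\ell_0\ge1$, and let $a_i^{(\ell_0)}$ be the result of $\ell_0$ iterations of (13). Under SMP ($p=0$) and under the list decoder ($p=1/2$), the voting estimate at position $i$ errs with probability at most $(a_i^{(\ell_0)}+o(1))\epsilon$, uniformly over all iterations $\ell\ge\ell_0$.*

*Proof.* A CN message votes for a given wrong value with probability at most $1/(q-1)$. It mentions that value with probability at most $(\Lambda+1)/(q-1)$. By independence and the union bound, some wrong value is accepted with probability

$$O(q^{1-k})+O\big(q^{2-k}(Q/q)^J\big)=o(\epsilon),\tag{14}$$

where we used $\theta<J(1-\theta)$. In particular, at every iteration the main symbol of a VN is wrong with probability at most $(1+o(1))\epsilon$.

A VN sends at most $d$ alternatives. For large $q$, their expected number is at most $2^d(q-1)^{2-k}+2\epsilon$. The total at a CN thus has mean at most $C_0Q$ and variance at most $dC_0Q$, with $C_0$ independent of $q$ and of the iteration. Take $\Lambda=\lceil2C_0Q\rceil$. By Chebyshev's inequality, the total exceeds $\Lambda$ with probability $o(1)$.

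Suppose that a message from position $i$ has a wrong main symbol with probability at most $(a_i+o(1))\epsilon$. Suppose also that it fails to mention the true symbol with probability at most $(b_i+o(1))\epsilon$. A CN votes for the true symbol if all its input main symbols are right. Barring overflow, it also mentions the true symbol if exactly one input has a wrong main symbol and that input lists its own true symbol.

Since $D\epsilon\to\zeta$, a CN at position $j$ votes for the true symbol with probability at least $\exp(-s_j)-o(1)$. It mentions the true symbol with probability at least $(1+t_j)\exp(-s_j)-o(1)$. By (14) and monotonicity, the next messages obey the same bounds, with $(a_i,b_i)$ updated by (13). For SMP only the $a_i$ matter, and the MAP rule errs no more often than the voting estimate.

This induction can be started at any iteration with $a_i=b_i=1$, and its error terms do not depend on the starting iteration. ∎

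**Lemma 4.** *There is a constant $c_0=c_0(k,J)\in(0,1/2]$ with the following property. Suppose that either $p=0$ and $\kappa>k$, or $p=1/2$ and $\kappa=k-c_0$. Then, for all large even $d$, there is $\ell_0$ such that $a_i^{(\ell_0)}<\bar a$ for all $i$.*

The proof is given in the Appendix.

### C. Removal of the Residual Errors

Choose the parameters as in Lemma 4, and put $P_0=\bar a\epsilon$. For large $q$, Lemma 3 shows that every voting estimate from iteration $\ell_0$ onwards errs with probability at most $P_0$.

The outer edges carry single symbols. Consider the following VN rule for them. Up to iteration $\ell_0$, the VN sends a voting estimate formed from $Y$ and $d-1$ inner messages. Afterwards, it sends the value held by at least $k$ of its other $2k-1$ outer inputs. If there is no such value, it sends the voting estimate.

Suppose the outer VN-to-CN messages have error probability at most $P\le P_0$. Then an outer CN message is wrong with probability at most $D'P$. A new error requires either $k$ wrong outer inputs and a wrong voting estimate, or $k$ outer inputs that agree on a wrong value. For large $q$, its probability is at most

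$$\binom{2k-1}k(D'P)^k\big(P_0+(q-1)^{1-k}\big)\le\frac{P_0}2\Big(\frac P{P_0}\Big)^k\le\frac P2.$$

So the error probability tends to zero with the iterations. The same rule gives a final decision with vanishing error probability.

The list decoder uses this rule. Under SMP each of these bounds remains valid, because the MAP rule is at least as good on the same inputs.

Part (a) now follows from (12) with $\kappa=k+\Delta/2$ and $d$ large. Part (c) follows with $\kappa=k-c_0$ and $\Delta_0=c_0/2$. This completes the proof of Theorem 1. ∎

## VI. Numerical Examples

Table I evaluates the limits in Theorem 1. Just below an integer $\alpha$, SMP is close to the Shannon limit, and beating it takes messages whose size exponent is close to that of BP. Just above an integer, SMP loses almost a full check per error, and much shorter messages recover part of the loss.

**Table I.** Checks per error and critical message size for $\epsilon=q^{-\alpha}$, $q\to\infty$.

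| $\alpha$ | Shannon limit | SMP | Bits per message needed to beat SMP |
|---|---|---|---|
| 0.5 | 1.5 | 2 | $q^{0.5+o(1)}$ |
| 0.9 | 1.9 | 2 | $q^{0.9+o(1)}$ |
| 1.1 | 2.1 | 3 | $q^{0.1+o(1)}$ |
| 2.5 | 3.5 | 4 | $q^{0.5+o(1)}$ |

These values are asymptotic. The constants in (2) are not optimized, and Theorem 2 gives no useful bound at the field sizes tabulated in [15].

## VII. Conclusions

For the $q$-SC with $\epsilon=q^{-\alpha}$, $\alpha$ noninteger and $q\to\infty$, SMP needs $\lceil1+\alpha\rceil$ checks per error. On randomly labeled, unpunctured graphs of average VN degree $q^{o(1)}$, and in the DE setting with a random coset, this is optimal among all extrinsic memoryless decoders with message size exponent below $\theta$. The exponent $\theta$ cannot be improved.

The converse does not cover decoders with memory, node-based verification [13], or binary codes applied to the bits of each channel symbol [24]. The exact redundancy for message sizes between $q^\theta$ and $q$ is not determined here, nor is the behavior at integer $\alpha$.

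## Appendix: Fixed Points of the Coupled Recursion

We prove Lemma 4. By monotonicity, the iterates of (13) are bounded by those of the chain with $L=\infty$. The latter are nondecreasing in $i$ and decrease with the iterations to a fixed point. Consider that fixed point. The sequences $a_i$ and $s_j$ are nondecreasing, $y_i$ is nonincreasing, and the limits satisfy $y_\infty=\exp(-\zeta a_\infty)$.

If $y_\infty\ge1/(8d)$, then $a_i\le a_\infty\le\bar a/2$ for all $i$, and the lemma follows. Assume therefore that $y_\infty<1/(8d)$. We derive a contradiction.

Exchanging the order of summation and using $0\le s_j-s_{j-1}\le\zeta/w\le1/d$,

$$\sum_{i\ge1}y_i(a_i-a_{i-1})=\frac1\zeta\sum_{j\ge1}\exp(-s_j)(s_j-s_{j-1})\ge\frac{\exp(-1/d)}\zeta(1-y_\infty).\tag{15}$$

Write $a_i=f(y_i)-g_i$, where

$$f(y)=\Pr\{\mathrm{Bin}(d-1,y)\le k-1\},\qquad g_i=p\Pr\{N_i=k-1,\,N_i'\ge J\}.$$

The function $f$ is nonincreasing, $\int_0^1f=k/d$, and $a_\infty\le f(y_\infty)$. Put $\tau_i=dy_i$ and $\Gamma=\sum_{i\ge1}g_i(\tau_i-\tau_{i+1})\ge0$. By summation by parts, the left side of (15) equals

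$$a_\infty y_\infty+\sum_{i\ge1}a_i(y_i-y_{i+1})\le\frac{k-\Gamma}d.$$

Hence

$$\kappa\exp(-1/d)\Big(1-\frac1{8d}\Big)\le k-\Gamma.\tag{16}$$

For $\kappa>k$ and large $d$ this is impossible, which settles the case $p=0$.

Now let $p=1/2$ and $3/2\le\kappa\le k$. We show that, for large $d$, $\Gamma$ is at least a positive constant that depends only on $k$ and $J$.

Since $s_j\le\zeta j/w$, we have

$$\tau_1\ge\frac dw\sum_{j=1}^w\exp(-\zeta j/w),$$

and the right side tends to $\kappa$ as $d\to\infty$. So $\tau_i$ descends from above $1$ to below $1/8$, in steps of at most $d/w=1/d$. Consider the consecutive intervals

$$I=\{i\ge1:1/2<\tau_i\le1\},\qquad I'=\{i\ge1:1/4<\tau_i\le1/2\}.$$

For large $d$, we have $|I|\ge d/3$ and $\sum_{i\in I'}(\tau_i-\tau_{i+1})\ge1/5$.

By Poisson approximation, there is $c_1=c_1(k)>0$ such that $\Pr\{N_i=k-1\}\ge2c_1$ on $I\cup I'$ for large $d$. Since $p=1/2$, this gives $a_i-b_i\ge c_1$ there.

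Let $i_0=\min I$. Then $I\cup I'\subseteq[i_0,\,i_0+w/2)$. Otherwise the position $i=i_0+w/2$ would belong to $I\cup I'$ and have $s_i\ge\zeta c_1/2$. This would give $\tau_i\le d\exp(-\zeta c_1/2)<1/4$ for large $d$, a contradiction.

Consequently, for $i\in I'$ and $i\le j<i+w/2$, the window that defines $t_j$ contains $I$. Hence

$$t_j\ge\frac\zeta w\cdot\frac{c_1d}3\ge\frac{c_1}{3k}.$$

Because $\exp(-s_j)$ is nonincreasing, these positions $j$ contribute at least half of $y_i$. So $du_i\ge c_1/(24k)$ for $i\in I'$.

Given $N_i=k-1$, the variable $N_i'$ is binomial with $d-k$ trials and success probability at least $u_i$. Therefore $g_i\ge c_2$ on $I'$, for some $c_2=c_2(k,J)\in(0,1]$ and all large $d$. It follows that $\Gamma\ge c_2/5$.

With $c_0=c_2/10$ and $\kappa=k-c_0$, this contradicts (16) for large $d$. ∎
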